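# A Memory Dichotomy for Pairwise Composite Event Recognition in Temporal Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that recognises composite events over an unbounded stream must forget most of its input. For composite events that relate two objects, materialisation keeps a record for every pair of objects. We determine when this quadratic memory can be avoided. We consider *pairwise* queries in forward-propagating Temporal Datalog with temporally stratified negation: each rule has at most two object variables, all of which occur in its head. Recursion through time is unrestricted. Let $n$ be the number of objects and $m$ the number of pairs named together in some input event. We prove that every pairwise query falls into one of two cases. Either a deterministic reasoner answers it exactly, on streams of any length, with $O(n\,\mathrm{polylog}\,n+m\log n)$ bits and polynomial time per time-point, or every reasoner, even a randomised one, needs $\Omega(n^2)$ bits already for $m\le 1$. The bounds are unconditional, and the case is decidable. The polylogarithmic factor cannot be reduced to one logarithm, and the dichotomy fails with three variables per rule.

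## 1 Introduction

Composite event recognition (CER) often concerns pairs of objects: two vessels meet, two people move together, or one device threatens another. The input, however, mostly reports on single objects. A stream reasoner therefore derives a relation with up to $n^2$ tuples from $n$ individual histories, and maintains it indefinitely.

Mantenoglou (2026) showed that practical fragments of LARS and the Event Calculus compile into a common Temporal Datalog, and gave a materialisation algorithm that discards a fact once no rule can refer to it. Forgetting of this kind bounds the age of the stored facts, but their number may remain quadratic. The facts are sometimes highly redundant. To know which objects have always behaved alike, a partition of the objects suffices. At other times there is no redundancy: the relation "$X$ and $Y$ once raised a warning simultaneously" can be any graph. How much memory does a given specification require, regardless of the reasoner?

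We answer this question, up to the distinction between near-linear and quadratic memory, for pairwise queries. Their rules have at most two object variables and project none away. They may use negation, windows, inertia, delayed effects and cyclic dependencies, and they include all example programs of Mantenoglou (2026).

We make three **contributions**. **First**, we identify a decidable obstruction to forgetting, called a *recall pattern*, which forces $\Omega(n^2)$ bits. **Second**, we prove that it is the only obstruction for pairwise queries. In its absence, the derived relation on pairs without a common event is a union of Cartesian products, with each object in polylogarithmically many of them, however long the stream is. One generic algorithm then reasons in near-linear memory, plus one record for each pair that has had a common event. **Third**, we give a pairwise query on the near-linear side that needs $\Omega(n\log^2 n)$ bits deterministically, and show that every rational exponent $\rho\geq 1$ occurs once rules may have more variables.

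## 2 Background

### 2.1 Temporal Datalog

We use the language of Mantenoglou (2026). A rule has the form

$$h(\boldsymbol X,T)\leftarrow [\mathsf{not}]\ b_1(\boldsymbol X_1,T-k_1),\ \dots,\ [\mathsf{not}]\ b_j(\boldsymbol X_j,T-k_j),$$

with all offsets $k_i\ge 0$. Programs are temporally stratified, so the conditions with offset $0$ form no cycle through negation. The perfect model is computed one time-point after another, and stratum by stratum within a time-point. Atoms before time-point $1$ are false.

Object variables range over the constants of the program and over $n\ge2$ further elements, called *objects*. A stream supplies a set of extensional facts, called *events*, at each time-point. A *query* $Q$ is a program with some intensional predicates designated as outputs. The query is fixed, and constants in asymptotic notation may depend on it.

### 2.2 Stream Reasoners

A *reasoner* for $Q$ is given $n$ and processes the time-points in order. It has read-only access to the events of time-point $t$ while processing $t$, and not afterwards. It must then be able to say whether any given ground output atom holds at $t$. Its *memory* is the largest number of bits it uses, including working space. A randomised reasoner must give each answer correctly with probability at least $2/3$.

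We use the standard bound for the Index problem (Kremer, Nisan and Ron 1999). If a randomised message about an $N$-bit string lets its receiver recover any one requested bit with probability $2/3$, then the message has $\Omega(N)$ bits.

### 2.3 Finite Monoids

In a finite monoid $M$, write $a\mathrel{\mathcal R}b$ if $aM=bM$, $a\mathrel{\mathcal L}b$ if $Ma=Mb$, and $a\le_{\mathcal J}b$ if $a\in MbM$. The equivalence induced by $\le_{\mathcal J}$ is $\mathcal J$. Morphisms preserve these relations. An *ideal* is a set $\mathcal I$ with $M\mathcal IM\subseteq\mathcal I$. A $\mathcal J$-class is *regular* if it contains some $a$, $b$ and $ab$. The following facts are standard (Pin 1986).

- **(G1)** If $ab\mathrel{\mathcal J}a$, then $ab\mathrel{\mathcal R}a$. If $ab\mathrel{\mathcal J}b$, then $ab\mathrel{\mathcal L}b$.
- **(G2)** Multiplication on the left preserves $\mathcal R$, and multiplication on the right preserves $\mathcal L$.
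- **(G3)** Every $z$ in a regular class satisfies $e\mathrel{\mathcal R}z\mathrel{\mathcal L}f$ for some idempotents $e,f$.
- **(G4)** If $e\mathrel{\mathcal R}z\mathrel{\mathcal L}f$ with $e,f$ idempotent, then $ez=z=zf$, and some $z'=fz'e$ satisfies $zz'=e$ and $z'z=f$.

## 3 Pairwise Queries and Recall Patterns

**Definition 1 (Pairwise Query).** A query is *pairwise* if each of its rules has at most two object variables, and all of them occur in the head.

Constants, such as fluent values, are unrestricted. An event is *global*, *individual* or *joint* if it names zero, one or two distinct objects. Events naming more objects match no rule, and we disregard them. We write $m$ for the number of pairs of objects that have had a joint event so far.

**Example 1 (Handover).** A device $X$ that replaces a device $Y$ should raise the same warnings as $Y$, from the time $X$ starts until $Y$ stops. The output $\mathit{fault}$ records a violation.

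$$\begin{aligned}
\mathit{on}(X,T)&\leftarrow \mathit{start}(X,T).\\
\mathit{on}(X,T)&\leftarrow \mathit{on}(X,T-1).\\
\mathit{off}(X,T)&\leftarrow \mathit{stop}(X,T).\\
\mathit{off}(X,T)&\leftarrow \mathit{off}(X,T-1).\\
\mathit{differ}(X,Y,T)&\leftarrow \mathit{warning}(X,T),\ \mathsf{not}\ \mathit{warning}(Y,T).\\
\mathit{differ}(X,Y,T)&\leftarrow \mathit{warning}(Y,T),\ \mathsf{not}\ \mathit{warning}(X,T).\\
\mathit{fault}(X,Y,T)&\leftarrow \mathit{on}(X,T),\ \mathsf{not}\ \mathit{off}(Y,T),\ \mathit{differ}(X,Y,T).\\
\mathit{fault}(X,Y,T)&\leftarrow \mathit{fault}(X,Y,T-1).
\end{aligned}$$

In a pairwise query, atoms that name no objects besides $x$ and $y$ depend only on atoms of the same kind. Their truth values at the last $d+1$ time-points, where $d$ is the largest offset, are thus the state of a finite automaton. It is the same automaton for every ordered pair $x\neq y$. At each time-point it reads the global events, the individual events of $x$ and of $y$, and their joint events. We merge the states that give the same outputs under every continuation, and call the result the *pair automaton*.

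Let $\mathcal S$ be the set of its states reachable without joint events. A *history* is a word whose letters consist of a set of global events and a set of individual events, with the object's name erased. Histories are *aligned* if they have the same sequence of global events, and hence the same length. Aligned histories $u,v$ induce a map $h(u,v)$ on $\mathcal S$. These maps, composed from left to right, form a finite monoid $M$, and

$$h(uu',vv')=h(u,v)\,h(u',v').$$

**Definition 2 (Recall Pattern).** A *left recall pattern* consists of $p,q\in M$ and aligned histories $\alpha_0,\alpha_1,\beta^-,\beta,\beta^+$ such that

$$p\,h(\alpha_i,\beta^-)=p\quad\text{and}\quad h(\alpha_i,\beta^+)\,q=q\qquad(i=0,1),$$

but $p\,h(\alpha_0,\beta)\,q\ne p\,h(\alpha_1,\beta)\,q$. A *right recall pattern* is obtained by exchanging the two arguments of $h$. A pairwise query is *forgetful* if it has neither.

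In a recall pattern, one object writes a bit by choosing $\alpha_0$ or $\alpha_1$. The other can skip bits with $\beta^-$, read one with $\beta$, and preserve the result with $\beta^+$.

**Example 2 (Example 1 cont'd).** The handover query is forgetful (Proposition 2). Replacing $\mathit{off}(Y,T)$ by $\mathit{off}(X,T)$ creates a right recall pattern of length two. Let $\alpha_0,\beta^-,\beta^+$ contain no events. Let $\alpha_1$ have a warning at its first time-point, and let $\beta$ be a start followed by a stop. Take $p=q=h(\beta^-,\alpha_1)$.

**Theorem 1 (Memory Dichotomy).** *Let $Q$ be a pairwise query.*

*(a) If $Q$ is forgetful, it has a deterministic reasoner that uses $O(n\log^c n+m\log n)$ bits on streams of any length, where $c$ depends only on $Q$. The reasoner takes time polynomial in $n$ per time-point and polylogarithmic in $n$ per answer.*

*(b) Otherwise, every randomised reasoner for $Q$ needs $\Omega(n^2)$ bits, even on streams with $O(n)$ time-points and $m\le1$.*

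*It is decidable which case holds.*

We prove decidability and part (b) here. Part (a) occupies Sections 4 and 5.

**Proposition 1 (Decidability).** *It is decidable whether a pairwise query is forgetful.*

*Proof.* Definition 2 refers only to $p$, $q$ and the six values $h(\alpha_i,\beta')$ with $\beta'\in\{\beta^-,\beta,\beta^+\}$. The attainable six-tuples form the submonoid of $M^6$ generated by the tuples of one-letter histories. Compute it and try all $p,q$. Right patterns are symmetric. ∎

*Proof of Theorem 1(b).* By symmetry, assume a left recall pattern. Choose $\sigma\in\mathcal S$ such that the states $\sigma_i=\sigma\,p\,h(\alpha_i,\beta)\,q$, for $i=0,1$, differ. Choose aligned $U,V$ that lead from the initial state to $\sigma p$, and aligned $U',V'$ with $h(U',V')=q$.

Let $k=\lfloor n/2\rfloor$ and $Z\in\{0,1\}^{k\times k}$. Give objects $x_1,\dots,x_k,y_1,\dots,y_k$ the histories

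$$x_i:\ U\,\alpha_{Z_{i1}}\cdots\alpha_{Z_{ik}}\,U',\qquad y_j:\ V\,(\beta^-)^{j-1}\,\beta\,(\beta^+)^{k-j}\,V'.$$

They are aligned, so they form a stream without joint events. It leaves $(x_i,y_j)$ in state $\sigma_{Z_{ij}}$. By minimality, a fixed continuation separates $\sigma_0$ from $\sigma_1$ by an output. Anyone holding the reasoner's memory can apply this continuation to $(x_i,y_j)$ and learn $Z_{ij}$. Only that pair receives joint events. The Index bound gives $\Omega(k^2)$ bits. ∎

## 4 Rectangle Covers for Forgetful Queries

Throughout this section, $Q$ is forgetful. Fix aligned histories $u_1,\dots,u_n,v_1,\dots,v_n$ of an arbitrary length $t$. We call the indices $x$ of the $u_x$ *rows* and the indices $y$ of the $v_y$ *columns*. The integers $0,\dots,t$ are *cuts*, and the interval $(s,s']$ consists of the time-points $s+1,\dots,s'$. For an interval $I$, we write $u_x(I)$ for the corresponding factor of $u_x$, and

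$$H_{xy}(I)=h(u_x(I),v_y(I)),\qquad H_{xy}=H_{xy}(0,t].$$

We omit $xy$ when the pair is fixed.

**Definition 3 (Light Family).** A *rectangle* is the product of a set of rows and a set of columns. A family of rectangles is *light* if each row and each column belongs to $O(\log^c n)$ of them, with constants that depend only on $Q$.

Our goal is a light cover by rectangles on which $H$ is constant. The main step is to mark $O(\log n)$ time-points of each history so that, away from these marks, the other object of a pair can predict its effect.

### 4.1 Partners and Phases

**Lemma 1 (Partners).** *Let $e\in M$ be idempotent and $z=ze$. Call aligned $u,v$ partners if $e\,h(u,v)\,z=e$. If $u_0$ and $u_1$ have a common partner, they have the same partners. Consequently, the pairs $(x,y)$ with $eH_{xy}z=e$ are the union of a light family, and so are the remaining pairs.*

*Proof.* Let $v$ be a common partner and $w$ a partner of $u_0$. Choose histories with $h(U,V)=e$ and $h(U',V')=z$. Put $\alpha_i=Uu_iU'$, $\beta^-=\beta^+=VvV'$, $\beta=VwV'$ and $p=q=e$. The equalities of Definition 2 hold. As there is no recall pattern, $e\,h(u_1,w)\,z=e\,h(u_0,w)\,z=e$.

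The partner pairs therefore form rectangles with disjoint row sets and disjoint column sets. Number these from $1$, and give each row and column the number of its rectangle. Give leftover rows the number $0$ and leftover columns the number $n+1$. Non-partners are exactly the pairs whose numbers differ in some bit, and these form $O(\log n)$ rectangles. ∎

We also record what a history can do with arbitrary counterparts. Its left and right *types* are

$$\pi(u)=\{h(u,v): v\text{ aligned with }u\},\qquad \pi'(v)=\{h(u,v):u\text{ aligned with }v\}.$$

We have $\pi(uu')=\pi(u)\pi(u')$ as a product of sets, so the left types form a finite monoid $N$. The triples

$$\hat h(u,v)=(h(u,v),\pi(u),\pi'(v))$$

likewise form a finite monoid $\hat M$. In each triple, the first component is a member of the other two. Put $\hat H_{xy}(I)=\hat h(u_x(I),v_y(I))$ and $\pi_x(I)=\pi(u_x(I))$.

**Definition 4 (Linked Cuts).** Fix $(x,y)$ and an interval $K=(k,k']$. Cuts $l\le s$ are *linked in $K$* if there are cuts with $k\le l_0\le l\le s\le s_1\le k'$ such that $\hat H(l_0,l]$, $\hat H(s,s_1]$ and $\hat H(l_0,s_1]$ are $\mathcal J$-equivalent.

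**Lemma 2 (Phases).** *The cuts $k,\dots,k'$ split into at most $2^{|\hat M|}$ ranges of consecutive cuts, called phases, such that any two cuts in one phase are linked in $K$.*

*Proof.* Let $i$ be the least cut with $\hat H(k,i]\mathrel{\mathcal J}\hat H(K)$, and $j$ the greatest with $\hat H(j,k']\mathrel{\mathcal J}\hat H(K)$. Any two cuts in $[i,j]$ are linked, with $l_0=k$ and $s_1=k'$. The other cuts lie in $[k,i-1]$ or $[j+1,k']$. Each of these ranges is empty or consists of the cuts of an interval whose value lies strictly $\mathcal J$-above $\hat H(K)$. Recurse on both. There are at most $|\hat M|$ levels, so fewer than $2^{|\hat M|}$ ranges result. Trim them to remove overlaps. ∎

### 4.2 Stand-ins

**Lemma 3 (Stand-ins).** *Let $I=(l,r]$. One can give each row $x$ a set of $O(\log n)$ marked time-points of $I$, and give each column $y$ and subinterval $D\subseteq I$ a list of $O(1)$ histories aligned with $v_y(D)$, called stand-ins, with the following property.*

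*Let $a\in D=(s,s']$, where $D$ contains no mark of $x$. Suppose that, for the pair $(x,y)$, the cuts $l,s$ are linked in $(0,a-1]$ and the cuts $s',r$ are linked in $(a,t]$. Then some stand-in $\alpha$ of $(y,D)$ satisfies, for all $v$ aligned with $\alpha$,*

$$H(0,s]\;h(u_x(D),v)\;H(s',t]\;=\;H(0,s]\;h(\alpha,v)\;H(s',t].\tag{1}$$

*The same holds with rows and columns exchanged.*

*Proof.* For each $\hat g\in\hat M$, fix histories with $\hat h(U_{\hat g},V_{\hat g})=\hat g$. For each $\kappa\in N$, fix $U_\kappa$ of left type $\kappa$. Fix an order on letters.

**The marks.** For each idempotent $\varepsilon\in N$, row $x$ marks the first $i\in I$ for which $\varepsilon\,\pi_x(l,i]\mathrel{\mathcal R}\varepsilon$ fails. It also marks the last $i\in I$ for which $\pi_x(i-1,r]\,\varepsilon\mathrel{\mathcal L}\varepsilon$ fails. Either may be absent.

Next, consider any idempotents $\hat e=(e,\varepsilon,\cdot)$ and $\hat f=(f,\varphi,\cdot)$ of $\hat M$. Say that $x$ *fits* $(\hat e,\hat f)$ if $Z=\varepsilon\,\pi_x(I)\,\varphi$ satisfies $\varepsilon\mathrel{\mathcal R}Z\mathrel{\mathcal L}\varphi$. In that case, (G4) gives $\kappa=\varphi\kappa\varepsilon$ with $Z\kappa=\varepsilon$ and $\kappa Z=\varphi$. Put

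$$\xi=U_{\hat e}\,u_x(I)\,U_{\hat f}.$$

The history $\xi U_\kappa$ has type $\varepsilon\ni e$, and $U_\kappa\xi$ has type $\varphi\ni f$. Hence the following histories exist.

- The *forward guide* of $x$ is the lexicographically least $w$ with $e\,h(\xi U_\kappa,w)\,e=e$.
- The *backward guide* of $x$ is the least $w$, comparing letters from the right, with $f\,h(U_\kappa\xi,w)\,f=f$.

Each guide has a part lying over $I$, whose positions we identify with those of $I$.

For fixed $(\hat e,\hat f)$, truncate the forward guides of all fitting rows at the end of $I$ and put them in a trie. At each inner node, designate a child through which the most guides pass. Row $x$ marks the time-points of $I$ where its guide takes an undesignated child. Each such step at least halves the number of guides, so there are at most $\log_2n$ of them. Do the same for the backward guides, read from right to left. In total, $x$ has $O(\log n)$ marks.

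Now assume the hypotheses of the lemma for $x,y,D,a$.

**Step 1: choosing $\hat e$ and $\hat f$.** Let $l_0,s_1$ witness that $l,s$ are linked. The element $\hat H(l,s_1]$ lies $\mathcal J$-between $\hat H(l_0,s_1]$ and $\hat H(s,s_1]$, so it is in their class. That class also contains $\hat H(l_0,l]$, and is therefore regular. Choose an idempotent $\hat e\mathrel{\mathcal L}\hat H(l_0,l]$. By (G1), (G2) and (G4),

$$H(0,l]\,e=H(0,l],\qquad \hat e\,\hat H(l,s_1]\mathrel{\mathcal R}\hat e,\qquad \hat H(s,s_1]\mathrel{\mathcal J}\hat e.\tag{2}$$

Symmetrically, there are an idempotent $\hat f$ and a cut $s_2$ with

$$f\,H(r,t]=H(r,t],\qquad \hat H(s_2,r]\,\hat f\mathrel{\mathcal L}\hat f,\qquad \hat H(s_2,s']\mathrel{\mathcal J}\hat f.\tag{3}$$

Here $s\le s_1<a\le s_2\le s'$, so both $(s,s_1]$ and $(s_2,s']$ lie inside $D$.

**Step 2: $x$ fits $(\hat e,\hat f)$.** By (2), $\varepsilon\,\pi_x(l,s]\mathrel{\mathcal R}\varepsilon$. Since $D$ is unmarked, also $\varepsilon\,\pi_x(l,s']\mathrel{\mathcal R}\varepsilon$. This product ends in the factor $\pi_x(s_2,s']\mathrel{\mathcal J}\varphi$, so $\varepsilon\le_{\mathcal J}\varphi$. By symmetry, $\varepsilon\mathrel{\mathcal J}\varphi$.

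Now (G1) gives $\varepsilon\,\pi_x(l,s']\mathrel{\mathcal L}\pi_x(s_2,s']$. Multiplying on the right by $\pi_x(s',r]\,\varphi$ and using (3), we obtain $Z\mathrel{\mathcal L}\varphi$. Thus $Z\mathrel{\mathcal J}\varepsilon$, and $Z\mathrel{\mathcal R}\varepsilon$ by (G1).

**Step 3: the past of $y$ extends to a partner of $\xi U_\kappa$.** Put

$$A=\varepsilon\,\pi_x(l,s],\qquad B=\pi_x(s',r]\,\varphi,\qquad C=\pi_x(s,s_1].$$

By (2), some $\hat g=(g,G,\cdot)\in\hat H(s,s_1]\,\hat M$ satisfies $\hat e\,\hat H(l,s]\,\hat g=\hat e$. Let $G'=\pi_x(s,r]\,\varphi\,\kappa$, the type of the part of $\xi U_\kappa$ after cut $s$. Then

$$G,G'\in CN\qquad\text{and}\qquad AG=\varepsilon=AG'.$$

By (2) and (G1), $AC\mathrel{\mathcal L}C$, so $A'AC=C$ for some $A'\in N$. Therefore $G=A'AG=A'AG'=G'$.

In particular, $g\in G'$. So the part of $\xi U_\kappa$ after $s$ takes the value $g$ with some history $v'$. For $\bar v=V_{\hat e}\,v_y(l,s]\,v'$, we get

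$$h(\xi U_\kappa,\bar v)=e\,H(l,s]\,g=e.$$

**Step 4: $y$ has $O(1)$ candidates for the guides on $D$.** Apply Lemma 1 with $z=e$. Let $u^*$ be the lexicographically least history that has $\bar v$ as a partner. Then $u^*$ and $\xi U_\kappa$ have the same partners, so the forward guide of $x$ is the least partner of $u^*$.

Consider prefixes up to cut $s$. The prefix of $\bar v$ is $V_{\hat e}\,v_y(l,s]$. The prefix of $u^*$ is least among the histories that give the same value of $h$ with it. Otherwise, substituting a smaller one would contradict the choice of $u^*$. So, given $y$, $\hat e$, $l$ and $s$, there are at most $|M|$ possibilities for the prefix of $u^*$. By the same argument, each of them leaves at most $|M|$ possibilities for the prefix of the forward guide.

As $D$ is unmarked, the guide continues through $D$ along designated children. Its part $w^-$ over $D$ is thus one of at most $|M|^2$ candidates. These depend on $y$, $D$, $\hat e$, $\hat f$ and the trie, but not on the choice of $x$. The mirror images of Steps 3 and 4 give the same for the part $w^+$ of the backward guide over $D$.

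We can now define the stand-ins of $(y,D)$. For every $(\hat e,\hat f)$, every pair of candidates $w^-,w^+$ and every $z^-,z^+\in M$, list one history $\alpha$ with $h(\alpha,w^-)=z^-$ and $h(\alpha,w^+)=z^+$, if there is one. The list has size $O(1)$. For the actual guides of $x$, it contains an $\alpha$ with

$$h(\alpha,w^\pm)=h(u_x(D),w^\pm)=:z^\pm.$$

**Step 5: this $\alpha$ satisfies (1).** Let $\xi_0=\xi$, and obtain $\xi_1$ by replacing $u_x(D)$ with $\alpha$. The parts of $\xi$ before and after $D$ have types $A$ and $B$. Since $e\in\varepsilon$ and $f\in\varphi$, the equations defining the guides give

$$e\in\varepsilon Az^-B\kappa\varepsilon=Az^-B\kappa,\qquad f\in\varphi\kappa Az^+B\varphi=\kappa Az^+B.$$

So there are histories $b^\pm$ aligned with $\xi$ and equal to $w^\pm$ over $D$, and histories $c^\pm$ aligned with $U_\kappa$, such that

$$h(\xi_iU_\kappa,\,b^-c^-)=e,\qquad h(\xi_i,b^+)=g_1,\qquad h(U_\kappa,c^+)=g_2,\qquad g_2g_1=f.$$

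These equations hold for both $i=0,1$, with the same $g_1$ and $g_2$. In Definition 2, take

$$\alpha_i=\xi_iU_\kappa,\quad\beta^\pm=b^\pm c^\pm,\quad \beta=V_{\hat e}\,v_y(l,s]\;v\;v_y(s',r]\,V_{\hat f}\,c^+,\quad p=e,\quad q=g_1f.$$

Then $p\,h(\alpha_i,\beta^-)=p$ and $h(\alpha_i,\beta^+)\,q=g_1g_2g_1f=q$. Since $Q$ is forgetful, $p\,h(\alpha_0,\beta)\,q=p\,h(\alpha_1,\beta)\,q$. Using $g_2q=f$, this reads

$$e\,H(l,s]\;h(u_x(D),v)\;H(s',r]\,f=e\,H(l,s]\;h(\alpha,v)\;H(s',r]\,f.$$

Multiply by $H(0,l]$ on the left and $H(r,t]$ on the right. By (2) and (3), the result is (1).

With rows and columns exchanged, use right types and the absence of right recall patterns. ∎

### 4.3 From Stand-ins to Covers

A *certificate* is a rectangle with a tag $(D,p,q,z)$ such that $p\,H_{xy}(D)\,q=z$ for all its pairs.

**Lemma 4 (Certificates).** *There is a light family of certificates such that, for every pair $(x,y)$ and every time-point $a$, the pair belongs to a certificate with*

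$$a\in D=(s,s'],\qquad p=H_{xy}(0,s],\qquad q=H_{xy}(s',t],\qquad z=H_{xy}.$$

*Proof.* For an interval $I$, the marks of all rows and columns split $I$ into $O(n\log n)$ pieces: marked time-points and maximal unmarked stretches. Build a balanced binary tree of intervals with these pieces as leaves. Its depth is $O(\log n)$, whatever the length of $I$.

For a row or column $o$, let $\mathrm{Near}(o,I)$ consist of $I$ and the children of all nodes that contain a mark of $o$. It has $O(\log^2n)$ members. Put

$$\mathcal D_0(o)=\{(0,t]\},\qquad \mathcal D_{i+1}(o)=\bigcup_{I\in\mathcal D_i(o)}\mathrm{Near}(o,I),$$

and let $\mathcal D(o)=\mathcal D_j(o)$ for $j=2^{|\hat M|+1}$. This set has polylogarithmic size. When $D$ is a single time-point, we add all aligned one-letter histories to the lists of stand-ins.

For each tag $(D,p,q,z)$ and each function $F$, form the rectangle consisting of:

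- the rows $x$ such that $D\in\mathcal D(x)$ and $F$ is the function $v\mapsto p\,h(u_x(D),v)\,q$;
- the columns $y$ such that $F(v_y(D))=z$ and $F$ is the function $v\mapsto p\,h(\alpha,v)\,q$, where $\alpha$ is a stand-in of $(y,D)$ in some $I\in\mathcal D(y)$ with $D\in\mathrm{Near}(y,I)$.

Add the analogous rectangles with rows and columns exchanged. All of these are certificates. Each row or column has $O(1)$ tags and functions per choice of intervals, so the family is light.

Fix $x,y,a$, and take the phases of $(0,a-1]$ and of $(a,t]$. Start with $I=(0,t]$. Descend the tree of $I$ towards $a$, and stop at the first node $D$ that has no mark of $x$, has no mark of $y$, or is a single time-point. Every leaf meets one of these conditions. The proper ancestors of $D$ contain marks of both, so $D\in\mathrm{Near}(x,I)\cap\mathrm{Near}(y,I)$.

If $D$ is a single time-point, then $u_x(D)$ is itself a stand-in, and the required certificate exists. If each end of $D$ is in the same phase as the corresponding end of $I$, it exists by Lemma 3. Otherwise, restart with $I:=D$. Each restart moves an end to a phase closer to $a$, so there are fewer than $j$ restarts. All intervals used thus belong to $\mathcal D(x)\cap\mathcal D(y)$. ∎

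Other pairs in the same certificate may have different prefix and suffix values, so a certificate does not yet determine $H$. An induction on ideals removes this ambiguity.

**Theorem 2 (Light Covers).** *For a forgetful pairwise query and aligned histories of any length, the $n\times n$ matrix $H$ is covered by a light family of rectangles on each of which it is constant.*

*Proof.* For an ideal $\mathcal I$ of $M$, call a rectangle *$\mathcal I$-decided* if $H$ is constant on it or takes only values in $\mathcal I$ on it. We show that all choices of histories have light covers by $\mathcal I$-decided rectangles, while shrinking $\mathcal I$ from $M$ to $\emptyset$. For $\mathcal I=M$, one rectangle suffices.

Assume the claim for $\mathcal I$. It then also applies to $H(K)$, for every interval $K$. Let $J$ be a $\mathcal J$-maximal class in $\mathcal I$, and let $\mathcal I'=\mathcal I\setminus J$. We may assume $t\geq1$.

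We will intersect a bounded number of rectangles from light families, where a family may depend on the rectangles already chosen. The resulting family is light, since the bounds per row and column multiply. It suffices to place each pair $(x,y)$ in such an intersection that is $\mathcal I'$-decided. Let $z=H_{xy}$. If $z\notin\mathcal I$, the inductive cover does so. Suppose $z\in\mathcal I$.

Let $a\ge1$ be least with $H_{xy}(0,a]\in\mathcal I$, and take the certificate $(D,p,q,z)$ of Lemma 4, with $D=(s,s']$. Either $s=0$ or $p\notin\mathcal I$. Intersect the certificate with rectangles containing $(x,y)$ from the inductive covers for $(0,s]$, $(0,s']$ and $(s',t]$. Every pair in the resulting rectangle $R$ has $H(0,s]=p$, and hence satisfies

$$H(0,s']\in\mathcal I\qquad\text{and}\qquad H(0,s']\,q=z.\tag{4}$$

*Case 1: $J$ is not regular.* If $q\notin\mathcal I$, then $H(s',t]=q$ on $R$, so $H=z$ on $R$. If $q\in\mathcal I$, then on $R$ the value $H$ is a product of two elements of $\mathcal I$. Were it in $J$, both factors would be in $J$ by maximality, and $J$ would be regular. So $H\in\mathcal I'$ on $R$.

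*Case 2: $J$ is regular and $z\in J$.* Choose $e,f,z'$ by (G3) and (G4). By (4), maximality and (G1), every pair in $R$ has $H(0,s']\mathrel{\mathcal R}z$. So $H\in zM$, and $eH=H$ on $R$. The mirror construction gives a rectangle containing $(x,y)$ on which $Hf=H$. Lemma 1 gives one on which $eHz'=e$. On the intersection of the three,

$$H=eHf=eHz'z=ez=z.$$

*Case 3: $J$ is regular and $z\in\mathcal I'$.* As in Case 2, each element of $J$ has an associated equation $eHz'=e$, with $e\in J$, that holds when $H$ is that element. The pair $(x,y)$ violates all these equations, because $\mathcal I'$ is an ideal. For each equation, take a rectangle of violating pairs containing $(x,y)$ from Lemma 1. Intersect these with a rectangle containing $(x,y)$ from the inductive cover for $(0,t]$. On the intersection, $H\in\mathcal I\setminus J$.

After at most $|M|$ steps, $\mathcal I=\emptyset$. ∎

The proof used only the morphism $h$ and the absence of recall patterns. It therefore applies to *automatic* relations, that is, binary relations on words recognised by a finite automaton that reads both words in lockstep.

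**Corollary 1.** *For every automatic binary relation, either every finite 0/1 matrix is a submatrix of its characteristic matrix, or every $n\times n$ submatrix is covered by constant rectangles with each row and column in $\mathrm{polylog}\,n$ of them.*

*Proof.* Take the minimal automaton for the pairs of equally long words obtained by padding related words with blanks. If it has no recall pattern, apply Theorem 2. Otherwise, use the construction for Theorem 1(b), appending the separating continuation to all words. This realises every 0/1 matrix. A matrix without zero rows or columns uses only correctly padded words, and every matrix is a submatrix of such a matrix. ∎

## 5 Compressed Materialisation

The proof of Theorem 2 inspects the whole stream, which a reasoner cannot do. We show that the existence of a light cover is enough: a matrix that has one can be compressed from its entries alone, in small space. The method combines boosting (Freund and Schapire 1997) with spectral peeling in the style of Trevisan (2012).

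Let $F\in\{-1,1\}^{n\times n}$ be covered by constant rectangles, with each row and column in at most $k$ of them. Take $k\ge2$ to be a power of two, and put

$$\theta=\frac1{32k},\qquad\delta=\theta^2,\qquad\gamma=\frac\delta2,\qquad r=8\gamma^{-2}\lceil\log_2n\rceil.$$

Algorithm 1 builds pairs of vectors $a^i,b^i\in\{-1,0,1\}^n$. The pairs built so far define positive weights and a signed matrix,

$$W_{xy}=\prod_i\Bigl(1-\frac\gamma2F_{xy}\,a^i_xb^i_y\Bigr),\qquad B_{xy}=W_{xy}F_{xy},$$

whose entries are recomputed whenever needed. Let $w$ be the total weight. Let $d_x$ and $d_y$ be the row and column sums of $W$, rounded up to powers of two. The *volume* $\mathrm{vol}$ of a set of rows or columns is the sum of these numbers over the set. The volume of a vector is that of its support.

> **Algorithm 1** $\mathsf{Compress}$
> **Input:** $k$ and access to the entries of $F$.
> **Output:** vectors $a^1,b^1,\dots,a^r,b^r$.
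>
> 1. **for** $i:=1$ **to** $r$ **do**
> 2. &emsp; compute $w$ and all $d_x,d_y$; set $(a,b):=(0,0)$
> 3. &emsp; **while** $\mathrm{vol}(a)+\mathrm{vol}(b)<w/2$ **do**
> 4. &emsp;&emsp; find $a',b'\in\{-1,0,1\}^n$, supported outside the supports of $a,b$, with $a'^{\top}Bb'>\delta\,(\mathrm{vol}(a')+\mathrm{vol}(b'))$
> 5. &emsp;&emsp; $(a,b):=(a,b)\pm(a',b')$, with the sign that maximises $a^\top Bb$
> 6. &emsp; $(a^i,b^i):=(a,b)$

**Lemma 5 (Compression).** *Algorithm 1 can be run deterministically in time $\mathrm{poly}(n,k)$ and space $n\cdot\mathrm{poly}(k,\log n)$. Its output satisfies $F_{xy}\sum_ia^i_xb^i_y>0$ for all $x,y$.*

*Proof.* **Implementing line 4.** Restrict attention to the rows and columns outside the supports of $a$ and $b$. Their entries weigh more than $w/2$. The sides of the covering rectangles have total volume at most $4kw$. So some restricted constant rectangle $X\times Y$ has weight greater than

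$$\frac{\mathrm{vol}\,X+\mathrm{vol}\,Y}{8k}\ \ge\ \frac{\sqrt{\mathrm{vol}\,X\cdot\mathrm{vol}\,Y}}{4k}.$$

Use the norms $\|f\|^2=\sum_xd_xf_x^2$ and $\|g\|^2=\sum_yd_yg_y^2$. Define $(\Phi f)_y=d_y^{-1}\sum_xf_xB_{xy}$, so that $\langle\Phi f,g\rangle=f^\top Bg$. The indicator vectors of $X$ and $Y$ show that $\Phi$ has operator norm $\lambda\ge1/(4k)$.

The coordinate vectors form an orthogonal basis. Hence one of them, $f_0$, satisfies $\|(\Phi^*\Phi)^jf_0\|\ge\lambda^{2j}\|f_0\|/\sqrt n$ for all $j$. It follows that some nonzero $f=(\Phi^*\Phi)^jf_0$ with $j<\lceil\log_2n\rceil$ has $\|\Phi^*\Phi f\|\ge\lambda^2\|f\|/2$. For $g=\Phi f$ we get $\|g\|\ge\lambda\|f\|/2$, and so

$$f^\top Bg=\|g\|^2\ge\frac{\|f\|\,\|g\|}{8k}.\tag{5}$$

For the analysis, scale $f$ and $g$ to norm $1$. For $\sigma>0$, let $f^\sigma_x$ be the sign of $f_x$ if $|f_x|\ge\sigma$, and $0$ otherwise. Define $g^\tau$ likewise. Then

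$$f^\top Bg=\int_0^\infty\!\!\int_0^\infty (f^\sigma)^\top Bg^\tau\,d\sigma\,d\tau,\qquad\int_0^\infty\!\sigma\,\mathrm{vol}(f^\sigma)\,d\sigma=\int_0^\infty\!\tau\,\mathrm{vol}(g^\tau)\,d\tau=\frac12.$$

The integrand of the double integral is at most $\min(\mathrm{vol}(f^\sigma),\mathrm{vol}(g^\tau))$. So the regions $\tau\le\theta\sigma$ and $\sigma\le\theta\tau$ contribute at most $\theta/2$ each. If no pair $(f^\sigma,g^\tau)$ satisfied line 4, the remaining region, where $\tau<\sigma/\theta$ and $\sigma<\tau/\theta$, would contribute at most $\delta/\theta=\theta$. The total would be at most $1/(16k)$, contradicting (5).

Line 4 therefore succeeds by trying every $f_0$, every $j$, and the at most $n^2$ relevant pairs of thresholds.

**Correctness.** The sign in line 5 makes the cross terms non-negative. This preserves $a^\top Bb\ge\delta(\mathrm{vol}(a)+\mathrm{vol}(b))$. The inner loop ends after at most $2n$ steps, with $a^\top Bb\ge\gamma w$. Each round thus multiplies $w$ by at most $1-\gamma^2/2$, and at the end $w\le n^2\exp(-\gamma^2r/2)$.

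If $F_{xy}\sum_ia^i_xb^i_y\le0$, then $W_{xy}$ has at least as many factors $1+\gamma/2$ as factors $1-\gamma/2$. Hence

$$W_{xy}\ge(1-\gamma^2/4)^{r/2}\ge\exp(-\gamma^2r/4).$$

By the choice of $r$, this exceeds $w$, which is impossible.

**Resources.** Apart from its output, the algorithm stores $O(1)$ vectors at a time. Each weight is a dyadic rational with $O(r\log k)$ bits. All divisions are by powers of two, and each vector results from $O(\log n)$ applications of $\Phi$ or $\Phi^*$. So exact arithmetic needs $\mathrm{poly}(k,\log n)$ bits per number. ∎

We now describe the reasoner. Let $E^t_{xy}$ be the state that the pair automaton reaches on the histories of objects $x$ and $y$ up to $t$, ignoring joint events. This is also defined for $x=y$. For each $\sigma\in\mathcal S$, let $F^t_\sigma$ be the sign matrix that is $+1$ exactly where $E^t=\sigma$.

> **Algorithm 2** $\mathsf{CompMat}$
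> **Input:** a forgetful pairwise query, $n$, and a stream.
>
> 1. store $\mathsf{Compress}(k,F^0_\sigma)$ for each $\sigma\in\mathcal S$; create an empty table
> 2. **for** $t:=1,2,\dots$ **do**
> 3. &emsp; enter each ordered pair having its first joint event into the table, with state $E^{t-1}_{xy}$
> 4. &emsp; advance the states in the table on the current events
> 5. &emsp; store $\mathsf{Compress}(k,F^t_\sigma)$ for each $\sigma\in\mathcal S$
> 6. &emsp; discard the vectors stored for $t-1$

Here $k=O(\log^{c'}n)$ is the bound from Theorem 2. The counter $t$ serves only the exposition and is not stored. The next result establishes Theorem 1(a).

**Theorem 3 ($\mathsf{CompMat}$ Correctness).** *For a forgetful pairwise query, Algorithm 2 is a deterministic reasoner with the memory and time bounds of Theorem 1(a).*

*Proof.* Take the histories of the $n$ objects as both rows and columns. The state $E^t_{xy}$ is a function of $H_{xy}$. By Theorem 2, every $F^t_\sigma$ has the cover that Lemma 5 requires, with the same $k$ for all $t$.

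By induction, $E^{t-1}_{xy}$ is recovered from $|\mathcal S|$ inner products of length $r$. One transition on the current events then gives $E^t_{xy}$. This supplies the entries needed in line 5 without storing the matrix. Compression is exact, so neither errors nor size accumulate.

The vectors and the working space take $n\,\mathrm{polylog}\,n$ bits, and a sorted table takes $O(m\log n)$ bits. To answer a question about an atom, choose a pair of distinct objects that includes those in the atom. Read its state from the table if it is there, and from the vectors otherwise. ∎

## 6 Limits of the Dichotomy

One might expect a constant number of $O(\log n)$-bit words per object to suffice for forgetful queries. The handover query shows otherwise.

**Proposition 2 (Two Logarithms).** *The query of Example 1 is forgetful, and every deterministic reasoner for it needs $\Omega(n\log^2n)$ bits on streams without joint events.*

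*Proof.* **Forgetfulness.** A recall pattern yields $2^{\Omega(n^2)}$ different matrices $E^t$, as in the proof of Theorem 1(b). Here $E^t$ is determined by the current $\mathit{on}$, $\mathit{off}$ and $\mathit{fault}$ facts. It thus suffices to describe $\mathit{fault}$ with $O(n\log^2n)$ bits.

Let $a_x$ be the first time-point at which $x$ is on, or $t+1$ if there is none. Let $z_y$ be the last time-point at which $y$ is not off, or $0$ if there is none. Record the relative order of these $2n$ numbers. Pairs with $a_x>z_y$ have no fault. Let $\mu$ be a median of the numbers. A pair with $a_x\le\mu\le z_y$ has no fault exactly when both of the following hold:

- the warnings of $x$ on $[a_x,\mu]$ are a suffix of those of $y$ on $[1,\mu]$;
- the warnings of $y$ on $[\mu,z_y]$ are a prefix of those of $x$ on $[\mu,t]$.

The prefix or suffix relation among $O(n)$ words is given by a labelled forest, which takes $O(n\log n)$ bits. Recursing on the numbers below $\mu$ and on those above it gives $O(n\log^2n)$ bits in total.

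**Lower bound.** Let $g=\lfloor\sqrt{n/2}\rfloor$, and take disjoint groups $X_1,\dots,X_g,Y_1,\dots,Y_g$ of $g$ objects each. Join $X_i$ to $Y_j$ when $j-i\in\{1,3,9,\dots\}$, a pattern familiar from forbidden-matrix theory (Tardos 2005). There are $\Omega(g\log g)$ edges. On each edge, choose an arbitrary bijection between the two groups.

The stream has $g$ rounds of $\lceil\log_2g\rceil$ time-points. Group $X_i$ starts at the beginning of round $i$, and $Y_j$ stops just after round $j$. An edge is *active* in round $s$ if $i\le s\le j$.

The active edges form a forest. Indeed, on a cycle, take a vertex whose index has the greatest distance $\Delta$ from $s$. Both its cycle edges have length $j-i$ in $[\Delta,2\Delta]$. This range contains at most one power of three, so the two edges coincide, a contradiction.

In each round, we can therefore number the objects of every group by $0,\dots,g-1$ so that all active bijections preserve numbers. Each object emits its number in binary through its warnings. At the end, for $x,y$ in joined groups, $\mathit{fault}(x,y)$ is false exactly when the bijection maps $x$ to $y$. The reasoner must distinguish $(g!)^{\Omega(g\log g)}$ streams, which takes $\Omega(n\log^2n)$ bits. ∎

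The restriction to two variables is also necessary. For a finite relation $R\subseteq\Delta^j$, a set of $R$-constraints is *non-redundant* if, for each of them, some assignment violates that constraint and no other. Let $\mathrm{NRD}(R,n)$ be the largest size of such a set on $n$ variables. Brakensiek et al. (2025, Theorem 1.1 and the remark following it) prove that, for every rational $p/q\ge1$, some $R$ of arity $p$ has $\mathrm{NRD}(R,n)=\Theta(n^{p/q})$.

**Proposition 3 (More Variables).** *For every rational $\rho\ge1$, there is a query with only individual events, and with all rule variables occurring in the head, that needs $\Omega(n^\rho)$ bits. It has a deterministic reasoner, not necessarily polynomial-time, with $O(n^\rho\log n)$ bits. For $\rho=3/2$, three variables per rule suffice.*

*Proof.* Take $R\subseteq\Delta^j$ with $\mathrm{NRD}(R,n)=\Theta(n^\rho)$. Using unary rules with negation, let the current events of an object encode one value in $\Delta$. Each time-point then presents an arbitrary assignment. The output $\mathit{bad}(X_1,\dots,X_j,T)$ is derived when the current values of the $X_i$ violate $R$, and it persists forever.

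Fix a largest non-redundant set. Presenting the violating assignments for any chosen subset makes exactly that subset of it bad. The Index bound gives $\Omega(n^\rho)$ bits.

Conversely, the tuples that are not bad form a set of constraints closed under implication. Store a non-redundant subset with the same solutions. Membership in the full set is tested by enumerating assignments in $O(n)$ space. To update, scan the tuples that were not bad and satisfy the new assignment. Add each to a new list, and delete redundant members one at a time. The list never exceeds $\mathrm{NRD}(R,n)+1$ tuples. ∎

## 7 Summary, Related and Further Work

For pairwise queries, one decidable condition separates near-linear from quadratic memory, apart from a record for each pair with a joint event. Forgetful queries have light rectangle covers on streams of any length, and a single algorithm exploits this without constructing the covers.

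Forgetting in Temporal Datalog has been studied through window sizes (Ronca et al. 2022) and rule offsets (Mantenoglou 2026). Bounded history encodings (Chomicki 1995) make memory independent of the length of the history, with a polynomial dependence on the number of objects. The pair automaton is an instance of parametric trace slicing (Roşu and Chen 2012). Hülsmann and Saake (1990) reduce storage by monitoring sets of substitutions together, and Havelund, Peled and Ulus (2017) do so with binary decision diagrams. These works provide representations and upper bounds. Theorem 1 determines, for each pairwise query, whether any representation can be subquadratic.

The closest earlier dichotomy that we know is that binary relations have linear or quadratic non-redundancy (Bessiere, Carbonnel and Katsirelos 2020). Through the argument of Proposition 3, it covers queries asking whether a fixed relation between the current values of two objects has always held. Theorem 1 covers arbitrary finite-state behaviour of a pair. Tesson and Thérien (2005) used finite monoids to classify the communication complexity of regular languages. That classification concerns one pair of inputs as their length grows, whereas we bound the information shared by $n^2$ pairs at all lengths.

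Excluding a submatrix is known to leave at most $2^{n^{2-\epsilon}}$ matrices (Alon et al. 2011), and near-linear rectangle covers are known for semilinear graphs (Cardinal and Yuditsky 2025). Corollary 1 gives near-linear covers for every automatic relation that excludes a submatrix. Our proof borrows heavy paths from Sleator and Tarjan (1983), their recursive use on tries from Cole, Gottlieb and Lewenstein (2004), and lexicographically least representatives from the theory of rational relations. Lemma 5 is a small-space constructive instance of the connection between discrepancy and margin (Linial and Shraibman 2009).

Three questions remain. Our update time is polynomial but larger than that of explicit materialisation, and we do not know whether near-linear time and memory can always be achieved together. Our exponent $c$ depends on the query, and Proposition 2 shows only that a universal exponent would be at least $2$. Finally, rules that project variables away lie outside our classification.

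## References

Alon, N.; Balogh, J.; Bollobás, B.; and Morris, R. 2011. The structure of almost all graphs in a hereditary property. *J. Combin. Theory B* 101.

Bessiere, C.; Carbonnel, C.; and Katsirelos, G. 2020. Chain length and CSPs learnable with few queries. In *AAAI*.

Brakensiek, J.; Guruswami, V.; Jansen, B. M. P.; Lagerkvist, V.; and Wahlström, M. 2025. The richness of CSP non-redundancy. arXiv:2507.07942.

Cardinal, J., and Yuditsky, Y. 2025. Compact representation of semilinear and terrain-like graphs. arXiv:2507.00252.

Chomicki, J. 1995. Efficient checking of temporal integrity constraints using bounded history encoding. *ACM Trans. Database Syst.* 20.

Cole, R.; Gottlieb, L.-A.; and Lewenstein, M. 2004. Dictionary matching and indexing with errors and don't cares. In *STOC*.

Freund, Y., and Schapire, R. E. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55.

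Havelund, K.; Peled, D.; and Ulus, D. 2017. First order temporal logic monitoring with BDDs. In *FMCAD*.

Hülsmann, K., and Saake, G. 1990. Representation of the historical information necessary for temporal integrity monitoring. In *EDBT*.

Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. *Comput. Complexity* 8.

Linial, N., and Shraibman, A. 2009. Learning complexity vs communication complexity. *Combin. Probab. Comput.* 18.

Mantenoglou, P. 2026. Efficient Temporal Datalog materialisation for composite event recognition. arXiv:2605.02488.

Pin, J.-É. 1986. *Varieties of Formal Languages*. Plenum.

Ronca, A.; Kaminski, M.; Cuenca Grau, B.; and Horrocks, I. 2022. The delay and window size problems in rule-based stream reasoning. *Artif. Intell.* 306.

Roşu, G., and Chen, F. 2012. Semantics and algorithms for parametric monitoring. *Log. Methods Comput. Sci.* 8.

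Sleator, D. D., and Tarjan, R. E. 1983. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26.

Tardos, G. 2005. On 0–1 matrices and small excluded submatrices. *J. Combin. Theory A* 111.

Tesson, P., and Thérien, D. 2005. Complete classifications for the communication complexity of regular languages. *Theory Comput. Syst.* 38.

Trevisan, L. 2012. Max Cut and the smallest eigenvalue. *SIAM J. Comput.* 41.
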